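# Optimistic Optimisation of Composite Objectives with Nearly Optimal Regret on Every Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Sivrikaya and Albayrak (2022) bound the regret of optimistic composite optimisation, over any convex subset of an $\ell_1$ or nuclear ball of radius $D$, by $\mathcal O(D\sqrt{\ln(D+1)+\ln d})$ times the root of the summed squared hint errors. For a given set, this coefficient can exceed the optimal one by a factor $\sqrt{\ln d}$. We replace it with a quantity that measures how fast empirical means converge in the set, and we attain it with explicit regularisers for vectors and matrices. For every convex set, the new coefficient is optimal within a factor $\mathcal O(\sqrt{\ln\ln d})$. No separable regulariser gives a better ratio through strong convexity. A localised version also exploits the curvature of arbitrary composite terms. After acceleration, the stochastic error is optimal within $\mathcal O(\ln\ln d)$ on every set.

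## 1 Introduction

Learning tasks with sparse or low-rank solutions are commonly posed as composite problems over a structured set. A typical instance is
$$\min_{x\in\mathcal K}\ l(x)+\lambda_1\|x\|_1+\frac{\lambda_2}{2}\|x\|_2^2,$$
where $\mathcal K$ encodes feature ranges, budgets, linear equations or quadratic constraints.

We study such problems in online convex optimisation (**OCO**). In round $t$, the player is given a hint $h_t$ and a closed convex function $r_t:\mathcal K\to\mathbb R$. It chooses $x_t\in\mathcal K$ and then observes a subgradient $g_t$ of a convex loss $l_t$ at $x_t$. With $f_t=l_t+r_t$, the regret and the accumulated hint error are
$$\mathcal R_{1:T}=\sum_{t=1}^Tf_t(x_t)-\inf_{u\in\mathcal K}\sum_{t=1}^Tf_t(u),\qquad V_T=\sum_{t=1}^T\|g_t-h_t\|_\infty^2 .$$

Suppose that $\mathcal K$ lies in the $\ell_1$ ball of radius $D$ in $\mathbb R^d$. Using an exponentiated update, Shao et al. (2022) prove
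$$\mathcal R_{1:T}=\mathcal O\Big(D\sqrt{\ln(D+1)+\ln d}\,\sqrt{V_T}\Big).\tag{1}$$
They obtain the same bound for subsets of the nuclear ball in $\mathbb R^{m,n}$, with $d=\min\{m,n\}$.

For linear losses on the whole ball, only the term $\ln(D+1)$ can be removed from this coefficient. However, (1) sees $\mathcal K$ only through $D$ and $d$, and it gains nothing from $r_t$. Let $c^*(\mathcal K)$ be the infimum of all $c$ for which some algorithm always guarantees $\mathcal R_{1:T}\le c\sqrt{V_T}$. Already for a cube, the coefficient in (1) exceeds $c^*(\mathcal K)$ by a factor of order at least $\sqrt{\ln d}$.

This paper reduces that gap exponentially, for all sets. For a finitely supported distribution $\mu$ on $\mathcal K$ and independent samples $X_j\sim\mu$, define
$$\kappa_N(\mu)=\mathbb E\Big\|\frac1N\sum_{j=1}^NX_j-\mathbb EX_1\Big\|_1,\qquad w(\mathcal K)=\sup_\mu\sum_{k\ge0}2^{k/2}\kappa_{N_k}(\mu),\qquad N_k=2^{2^k}.\tag{2}$$
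We call $w(\mathcal K)$ the *sampling width*. It is always $\mathcal O(D\sqrt{\ln d})$. Our main result, for vectors and for matrices, is
$$\mathcal R_{1:T}=\mathcal O\big(w(\mathcal K)\sqrt{V_T}\big),\qquad w(\mathcal K)=\mathcal O\big(\sqrt{\ln\ln d}\big)\cdot c^*(\mathcal K).$$
We then replace $\mathcal K$ by sublevel sets of the cumulative objective. This improves (1) even on the whole ball when the composite terms are curved, and it can give regret polynomially smaller than $\sqrt{V_T}$.

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 presents the algorithms and the lower bounds. Section 5 treats implementation, localisation and stochastic optimisation, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

Logarithmic dependence on the dimension goes back to the exponentiated gradient and $p$-norm algorithms (Kivinen and Warmuth, 1997; Gentile, 2003). Ghai et al. (2020) and Shao et al. (2022) give variants for signed vectors and rectangular matrices. We use the standard optimistic, scale-free form of follow-the-regularised-leader (Rakhlin and Sridharan, 2013; Joulani et al., 2017; Orabona and Pál, 2018). Our contribution is the choice of regulariser and the proof of its near-optimality.

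Sharper coefficients are known for particular polytopes (Koolen et al., 2010) and for the spectral ball (Jiang et al., 2026). Comparator-adaptive methods pay about $|u|\sqrt{\ln(|u|/\beta)}$ for a prior scale $\beta$ (McMahan and Orabona, 2014; Negrea et al., 2021; Zhang et al., 2024). We borrow this profile in $\mathbb R^d$. What is new there is that suitable centres and scales make it nearly minimax on every set. For matrices, Gong et al. (2025) adapt to the entropy of a comparator in the spectraplex. Bounds that depend only on the comparator's spectrum do not capture linear or general quadratic constraints. Refinements of $V_T$, such as those of Chen et al. (2021), go in a different direction and are not subsumed by our results.

Srebro et al. (2011), building on Pisier (1975), show that a nearly optimal regulariser always exists. Gatmiry et al. (2024) construct one that is optimal up to a constant for centrally symmetric sets, using time and memory exponential in the dimension. Their coefficient can be smaller than ours by the factor $\sqrt{\ln\ln d}$. In these works the rate is the value of the game, or a supremum over all martingales. Our regularisers have $2d$ or $\mathcal O(m^2+n^2)$ parameters, and our rate involves only independent samples. To our knowledge, $\sqrt{\ln d}$ was the best ratio known on general sets for regularisers of polynomial size. It was also the best known bound on the gap between the online and the stochastic rate.

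Several ideas come from elsewhere.

- Changes of density are central to the factorisation theory of operators (Pisier, 1986). Naor et al. (2018) use one to compare subspaces of the trace class with Schatten classes.
- Lemma 6 is a noncommutative Rosenthal-type inequality (cf. Junge and Xu, 2008). We prove it by the clipping argument of Haagerup and Musat (2007).
- Lemma 7 starts from the interpolation of Kosaki (1984).
- Lower bounds from martingales follow Sridharan and Tewari (2010), who also treat uniformly convex losses.
- Section 5.2 combines a fixed point in the style of Bartlett et al. (2005) with restarts around the leader, as used by Gaillard and Wintenberger (2018).

## 3 Preliminary

The space $\mathbb X$ is either $\mathbb R^d$, or $\mathbb R^{m,n}$ with $d=\min\{m,n\}$, and we assume $d\ge2$. We write $\|\cdot\|_p$ for the $\ell_p$ or Schatten norm, and $\sigma_1(x)\ge\dots\ge\sigma_d(x)$ for the sorted absolute entries or singular values. The set $\mathcal K$ is compact and convex, with diameter $\Delta$ in $\|\cdot\|_1$. Singletons are trivial, so we assume $\Delta>0$. We put
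$$v_{1:t}=\sum_{s\le t}v_s,\qquad \gamma_t=\|g_t-h_t\|_\infty,\qquad L=1+\lceil\log_2\log_2d\rceil,$$
so that $N_{L-1}\ge d$. The letters $C,c$ denote positive absolute constants that may change from line to line. Direct evaluation gives
$$2^{k/2}N_k^{-1/4}\le1\quad(k\ge0),\qquad\sum_{k\ge1}2^{k/2}N_k^{-1/4}\le3.\tag{3}$$

A closed convex function $\Phi$ is $\eta$-strongly convex on $\mathcal K$ if
$$\tfrac12\big(\Phi(x)+\Phi(y)\big)-\Phi\big(\tfrac{x+y}2\big)\ge\tfrac\eta8\|x-y\|_1^2\qquad\text{for all }x,y\in\mathcal K.$$
Such a function exceeds its minimum by at least $\frac\eta2\|x-x^*\|_1^2$, where $x^*$ is the minimiser. We use the following published facts.

**(F1)** For independent centred random vectors $Y_j$ and independent uniform signs $\epsilon_j$, the quantities $\mathbb E\|\sum Y_j\|$ and $\mathbb E\|\sum\epsilon_jY_j\|$ are within a factor $2$ of each other (Ledoux and Talagrand, 1991, Lemma 6.3). Moreover, $\mathbb E|\sum_{j\le T}\epsilon_j|\ge\sqrt{T/2}$ (Szarek, 1976).

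**(F2)** For $1<p\le2$ and matrices $A,B$ (Ball et al., 1994),
$$\Big(\tfrac12\|A+B\|_p^p+\tfrac12\|A-B\|_p^p\Big)^{2/p}\ge\|A\|_p^2+(p-1)\|B\|_p^2 .$$

**(F3)** For $q\ge2$, the map $P\mapsto\|P^{1/q}G\|_q^q=\operatorname{Tr}\big[(G^\top P^{2/q}G)^{q/2}\big]$ is concave on positive definite matrices (Epstein, 1973).

**(F4)** Let $F_1,\dots,F_T$ be closed, convex and finite on $\mathcal K$, and let $x^*$ minimise their sum over $\mathcal K$. Then there are $s_t$ with $s_{1:T}=0$ such that $x^*$ minimises each $F_t-\langle s_t,\cdot\rangle$ over $\mathcal K$ (Rockafellar, 1970, Theorem 23.8).

## 4 Algorithms and Analysis

The sampling width is monotone under inclusion, invariant under translation, positively homogeneous and subadditive under Minkowski sums. Let $w_0(\mathcal K)$ be defined as in (2), with the sum restricted to $k<L$. The first lemma gives bounds that are easy to evaluate.

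**Lemma 1.** *The following statements hold.*

1. $\Delta/4\le w_0(\mathcal K)\le w(\mathcal K)\le13\,w_0(\mathcal K)$.
2. $w(\mathcal K)\le C\max_{x\in\mathcal K}\sum_{i=1}^d\sigma_i(x)\sqrt{\ln(ed/i)}$.
3. *If a translate of $\mathcal K$ lies in a centred ellipsoid $\mathcal E$ and $B=\max_{x\in\mathcal E}\|x\|_1$, then $w(\mathcal K)\le C\Delta\sqrt{\ln(e+B/\Delta)}$.*

Item 2 gives $w(\mathcal K)\le CD\sqrt{\ln d}$, so up to a constant our bounds are never worse than (1). Item 3 applies to the following subsets of the ball of radius $D$.

| Additional constraint | Bound on $w(\mathcal K)$ |
|---|---|
| feature ranges $\lvert x_i\rvert\le b_i$ | $CD\sqrt{\ln(e+\sum_ib_i/D)}$ |
| any ellipsoid of $\ell_1$ or nuclear radius $B$ | $CD\sqrt{\ln(e+B/D)}$ |
| any affine subspace of dimension $s$ | $CD\sqrt{\ln(es)}$ |

The first row uses the ellipsoid $\sum_ix_i^2/b_i\le\sum_ib_i$, and the third uses John's ellipsoid. For the second row, the better of (1) and the Euclidean analysis gives at best $\min\{D\sqrt{\ln d},B\}$.

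We call a closed convex function $\Phi$ *admissible with bound $M$* if $0\le\Phi\le M$ on $\mathcal K$ and $\Phi$ is $\frac1{4M}$-strongly convex there. After shifting and rescaling, any $\eta$-strongly convex function with oscillation $R$ is admissible with $M=\frac12\sqrt{R/\eta}$. Our algorithms are instances of the adaptive optimistic update (**AO-FTRL**)
$$x_t\in\arg\min_{x\in\mathcal K}\ \langle g_{1:t-1}+h_t,x\rangle+r_{1:t}(x)+2\sqrt{V_{t-1}}\,\Phi(x).\tag{4}$$
It needs neither the horizon nor a bound on the gradients.

**Proposition 1.** *If $\Phi$ is admissible with bound $M$, then for all $T$ and $u\in\mathcal K$, update (4) satisfies*
$$\sum_{t=1}^T\big(\langle g_t,x_t-u\rangle+r_t(x_t)-r_t(u)\big)\le14M\sqrt{V_T}.$$
*In particular, $\mathcal R_{1:T}\le14M\sqrt{V_T}$.*

The next lemma shows that it is enough to fit the regulariser to one distribution at a time.

**Lemma 2.** *Let $\Phi_\theta(x)$ be finite and jointly convex in $x\in\mathbb X$ and in a parameter $\theta$ from an open convex set. Suppose that $\inf_\theta\mathbb E_\mu\Phi_\theta(X)\le A\,w(\mathcal K')$ for every polytope $\mathcal K'$ and every finitely supported $\mu$ on $\mathcal K'$. Then for every $\mathcal K$ there is a $\theta$ with $\max_{\mathcal K}\Phi_\theta\le(A+1)\,w(\mathcal K)$.*

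### 4.1 Algorithms in the Euclidean Space

For a centre $x_0\in\mathbb R^d$ and scales $\beta\in(0,\infty)^d$, define
$$\Phi(x)=\sum_{i=1}^d\beta_i\,\phi\Big(\frac{x_i-x_{0,i}}{\beta_i}\Big),\qquad\phi(z)=(|z|+e)\sqrt{\ln(|z|+e)}.\tag{5}$$
The value of this function controls its own curvature.

**Lemma 3.** *The function (5) is jointly convex in $(x,x_0,\beta)$ and admissible with bound $\max_{\mathcal K}\Phi$.*

Its expectation is in turn controlled by the errors of empirical means.

**Lemma 4.** *Every finitely supported $\mu$ satisfies $\inf_{x_0,\beta}\mathbb E_\mu\Phi(X)\le38\sum_k2^{k/2}\kappa_{N_k}(\mu)$.*

Lemmas 2–4 and Proposition 1 immediately give the first main theorem.

**Theorem 1.** *For every compact convex $\mathcal K\subseteq\mathbb R^d$ there are $x_0$ and $\beta$, depending only on $\mathcal K$, for which (5) is admissible with bound at most $39\,w(\mathcal K)$. For all horizons, losses, hints and composite terms, update (4) then guarantees*
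$$\mathcal R_{1:T}\le C\,w(\mathcal K)\sqrt{\sum_{t=1}^T\|g_t-h_t\|_\infty^2}.$$

### 4.2 Spectral Algorithms

A set of matrices may be constrained through its rows, its columns or both. We therefore replace $\beta$ by two positive definite matrices $P\in\mathbb R^{m,m}$ and $Q\in\mathbb R^{n,n}$. Let $q_k=2^{k+1}$ and $p_k=q_k/(q_k-1)$, and define
$$\Phi(x)=2\operatorname{Tr}P+2\operatorname{Tr}Q+\min\sum_{k<L}\sqrt{q_k}\Big(\|P^{-1/q_k}Y_k\|_{p_k}^{p_k}+\|Z_kQ^{-1/q_k}\|_{p_k}^{p_k}\Big).\tag{6}$$
The minimum is over all decompositions $x-x_0=\sum_{k<L}(Y_k+Z_k)$.

**Lemma 5.** *The function (6) is jointly convex in $(x,x_0,P,Q)$ and admissible with bound $\max_{\mathcal K}\Phi$.*

The analogue of Lemma 4 can no longer be proved coordinate by coordinate. Let $Y$ be a centred, finitely supported random matrix. For a matrix $G$ that is a function of $Y$, let $|G|_\infty$ be the largest value of $\|G\|_\infty$, and put
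$$|G|_{P,Q}^2=\max\big\{\mathbb E\|P^{1/2}G\|_2^2,\ \mathbb E\|GQ^{1/2}\|_2^2\big\}.$$
The first step extracts weights from the error $\kappa_N$ of the empirical mean of $Y$.

**Lemma 6.** *For every $N$ there are positive semidefinite $P_N,Q_N$ of unit trace such that, for all $G$,*
$$\mathbb E\langle G,Y\rangle\le8\kappa_N\max\big\{|G|_\infty,\ \sqrt N\,|G|_{P_N,Q_N}\big\}.$$

The second step turns separate row and column moment bounds into a single truncation.

**Lemma 7.** *Let $P,Q$ be positive definite and $q\ge2$. Suppose that $\mathbb E\|P^{1/q}G\|_q^q\le1$ and $\mathbb E\|GQ^{1/q}\|_q^q\le1$. Then $G=A+E$ with $|A|_\infty\le16$ and $|E|_{P,Q}\le8\cdot2^{-q}$.*

Chaining these truncations over the exponents $q_k$ yields the second main theorem.

**Theorem 2.** *For every compact convex $\mathcal K\subseteq\mathbb R^{m,n}$ there are $x_0,P,Q$, depending only on $\mathcal K$, for which (6) is admissible with bound at most $Cw(\mathcal K)$. For all horizons, losses, hints and composite terms, update (4) then guarantees*
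$$\mathcal R_{1:T}\le C\,w(\mathcal K)\sqrt{\sum_{t=1}^T\|g_t-h_t\|_\infty^2}.$$

### 4.3 Lower Bounds

Both theorems are nearly optimal on each individual set. This holds already for linear losses with a known horizon, no hints and no composite terms.

**Theorem 3.** *For every $\mathcal K$ and $T\ge L2^L$, there are a martingale difference sequence $g_1,\dots,g_T$ with $\|g_t\|_\infty\le1$ and a random point $u\in\mathcal K$ such that*
$$-\mathbb E\langle g_{1:T},u\rangle\ge\frac{w(\mathcal K)}{105}\sqrt{\frac TL}.$$
*Consequently, $c\,w(\mathcal K)/\sqrt L\le c^*(\mathcal K)\le C\,w(\mathcal K)$.*

The factor $\sqrt L$ disappears on symmetric sets. In general, it cannot be avoided by any admissible *separable* regulariser, meaning one of the form $\sum_i\phi_i(x_i)$.

**Theorem 4.**

1. *Let $\mathcal K$ be invariant under signed permutations or, for matrices, under left and right orthogonal transformations. Then $c^*(\mathcal K)$, $w(\mathcal K)$ and $\max_{x\in\mathcal K}\sum_i\sigma_i(x)\sqrt{\ln(ed/i)}$ agree up to absolute constants.*
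2. *For arbitrarily large $d$ there is a polytope $\mathcal K\subseteq\mathbb R^d$ on which every admissible separable regulariser has bound $M\ge c\sqrt L\,c^*(\mathcal K)$. In particular, $w(\mathcal K)\ge c\sqrt L\,c^*(\mathcal K)$.*

## 5 Derived Algorithms

### 5.1 Choosing the Parameters

Any choice of parameters gives the bound $14\max_{\mathcal K}\Phi\cdot\sqrt{V_T}$, so exact optimisation is unnecessary. For feature ranges $|x_i|\le b_i$ with budget $\|x\|_1\le D$, take $x_0=0$ and $\beta_i=Db_i/\sum_jb_j$. This gives
$$\max_{\mathcal K}\Phi\le(1+e)D\sqrt{\ln\Big(e+\sum_jb_j/D\Big)}.$$

For a polytope with vertices $v_j$, minimising $\max_j\Phi(v_j)$ over the parameters is a convex program, by Lemmas 3 and 5. Its size is polynomial in the dimension and the number of vertices, and it is solved once. Its value also determines $c^*(\mathcal K)$ within a factor $C\sqrt L$. We do not claim an efficient parameter search for sets given only by an oracle.

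Once the parameters are fixed, (4) is a convex program in one vector or in $2L$ matrices. For a box with an elastic net term, it splits into $d$ scalar convex problems.

### 5.2 Curved Composite Terms

For a closed convex $F$ on $\mathcal K$, let $\mathcal S(F,\theta)=\{x\in\mathcal K:F(x)\le\min_{\mathcal K}F+\theta\}$. For $a\ge0$, define the critical level
$$\rho(F,a)=\inf\big\{\theta>0:\ a\,w\big(\mathcal S(F+\langle g,\cdot\rangle,\theta)\big)\le\theta\ \text{ for all }g\in\mathbb X\big\}.$$
It is nondecreasing in $a$ and at most $a\,w(\mathcal K)$.

Let $C_0$ be an absolute constant such that Theorems 1 and 2 give $14M\le C_0w(\mathcal K)$, and put $C_1=\max\{16,2C_0\}$. Write $F_t=\langle g_{1:t},\cdot\rangle+r_{1:t}$, and let $y_t$ minimise $F_{t-1}+\langle h_t,\cdot\rangle+r_t$ over $\mathcal K$.

**Algorithm 1 (Localised AO-FTRL).** The rounds are divided into epochs. An epoch starting in round $b$ ends after the first round $t$ with $V_t>2V_{b-1}$. It uses the level $\rho=\rho(r_{1:b},C_1\sqrt{2V_{b-1}})$ and starts a stage in round $b$.

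1. In the first round $s$ of a stage, play $y_s$. Afterwards, set $\mathcal S=\mathcal S(F_s,\rho)$.
2. In the following rounds, as long as $y_t\in\mathcal S$, follow a fresh copy of the algorithm of Theorem 1 or 2 for the set $\mathcal S$.
3. The first round $t$ with $y_t\notin\mathcal S$ starts a new stage.

**Theorem 5.** *Let $b_j$ and $e_j$ be the first and last rounds of epoch $j$, with the final epoch cut at $T$. Algorithm 1 guarantees*
$$\mathcal R_{1:T}\le\sum_j\rho\Big(r_{1:b_j},\,C_1\sqrt{2V_{e_j}}\Big)\le Cw(\mathcal K)\sqrt{V_T}.$$
*Conversely, fix any $\mathcal K$, any $r_1,\dots,r_T$ with $T\ge L2^L$, and $G>0$. There are hints and random linear losses with $\gamma_t\le G$ on which every algorithm has*
$$\mathbb E\mathcal R_{1:T}\ge\rho\big(r_{1:T},\,cG\sqrt{T/L}\big).$$

When $\gamma_t=G$ for all $t$, the epochs are dyadic. The upper bound is then at most the lower-bound expression summed over dyadic horizons, with $G$ inflated by $C\sqrt L$.

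**Corollary 1.** *Let $r_t=r$ and $\gamma_t\le G$. Algorithm 1, which does not know $G$, has the following guarantees.*

1. *If $\mathcal K$ lies in the ball of radius $D$ and $r=\lambda_1\|\cdot\|_1+\frac{\lambda_2}2\|\cdot\|_2^2$ with $\lambda_1\ge0$ and $\lambda_2>0$, then*
$$\mathcal R_{1:T}\le CD\sqrt{V_T\ln\Big(e+\frac{dG^2}{\lambda_2D\sqrt{V_T}}\Big)}.$$
2. *If $w(\mathcal S(r+\langle g,\cdot\rangle,\theta))\le A\theta^{1/q}$ for all $g,\theta$ and some $q>2$, then, with $C_q$ depending only on $q$,*
$$\mathcal R_{1:T}\le C_q\,(A^qG^2)^{\frac1{q-1}}\,V_T^{\frac{q-2}{2(q-1)}}.$$

### 5.3 Stochastic Acceleration

Consider minimising $f=l+r$ over $\mathcal K$, where $l$ is convex and $H$-smooth on $\mathbb X$ with respect to $\|\cdot\|_1$. At a query point $z_t$, an oracle returns a conditionally unbiased gradient $\hat g_t$ with $\mathbb E\|\hat g_t-\nabla l(z_t)\|_\infty^2\le\nu^2$.

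We use the conversion of Joulani et al. (2020). Query an arbitrary $z_0\in\mathcal K$, put $A_t=t(t+1)/2$, and run the algorithm of Theorem 1 or 2 with
$$h_t=t\hat g_{t-1},\qquad r_t=t\,r,\qquad z_t=\frac1{A_t}\sum_{s\le t}s\,x_s,\qquad g_t=t\hat g_t.$$

**Corollary 2.** *This algorithm satisfies*
$$\mathbb Ef(z_T)-\min_{\mathcal K}f\le C\Big(\frac{H\,w(\mathcal K)^2}{T^2}+\frac{\nu\,w(\mathcal K)}{\sqrt T}\Big).$$

The stochastic term is nearly optimal on every set.

**Theorem 6.** *For every $\mathcal K$, every $T\ge2^L$ and every algorithm making $T$ queries, there are a linear $l$ and an oracle as above for which, with $r=0$, the expected error is at least $c\,\nu\,w(\mathcal K)/(L\sqrt T)$.*

On any convex set of vectors or matrices, the adversarial rate therefore exceeds the stochastic rate by at most a factor $\mathcal O(\ln\ln d)$.

## 6 Conclusion

The sampling width determines the optimal regret coefficient of every convex set in the $\ell_1$ and nuclear geometries, up to a factor $\sqrt{\ln\ln d}$. Explicit regularisers attain it while retaining optimism, scale-free tuning and composite terms. Our results are theoretical, and the absolute constants have not been optimised. It remains open whether a regulariser of polynomial size can achieve a constant ratio on every set. By Theorem 4, an admissible one could not be separable.

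## Appendix A: Missing Proofs of Sections 4 and 4.1

The error $\kappa_N$ is nonincreasing in $N$, because the mean of $N+1$ samples is the average of its leave-one-out means. Since $\|x\|_2\le\|x\|_1\le\sqrt d\|x\|_2$, we also have
$$\kappa_N(\mu)\le\Delta\min\{1,\sqrt{d/N}\}.\tag{7}$$

### A.1 Proof of Lemma 1

(1) The uniform distribution on the endpoints of a diameter has $\kappa_2=\Delta/4$. For $k\ge L$ we have $d\le\sqrt{N_k}$. By (3) and (7), these indices contribute at most $3\Delta\le12w_0(\mathcal K)$ to (2).

(2) Let $D=\max_{\mathcal K}\|x\|_1$ and $s=\lfloor d/\sqrt N\rfloor$. Write $X=X'+X''$, where $X'$ keeps the $s$ largest absolute entries or singular values. Then $\|X''\|_2^2\le D^2/(s+1)$. Treating the two parts separately gives
$$\kappa_N\le2\,\mathbb E\sum_{i\le d/\sqrt N}\sigma_i(X)+DN^{-1/4}.$$
At $N=N_k$, the index $i$ occurs only if $2^k\le2\log_2(d/i)$. The corresponding weights $2^{k/2}$ sum to at most $C\sqrt{\ln(ed/i)}$. The remaining terms contribute at most $4D$, and $D$ is bounded by the maximum in the statement.

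(3) We have $\|\cdot\|_1\le B\|\cdot\|_{\mathcal E}$, and $\|\cdot\|_{\mathcal E}$ is a Euclidean norm. Hence $\kappa_N\le\min\{\Delta,B/\sqrt N\}$. The indices with $N_k\le(B/\Delta)^4$ contribute at most $C\Delta\sqrt{\ln(e+B/\Delta)}$. The others satisfy $\kappa_{N_k}\le\Delta N_k^{-1/4}$ and contribute at most $4\Delta$. ∎

### A.2 Proof of Proposition 1

Put $U_t=\langle g_{1:t},\cdot\rangle+r_{1:t}+2\sqrt{V_t}\,\Phi$, so that $U_0=0$. Let $J_t$ be the objective in (4). Since $\Phi\ge0$ is strongly convex, every $y\in\mathcal K$ satisfies
$$\begin{aligned}U_t(y)&\ge J_t(y)+\langle g_t-h_t,y\rangle\\&\ge J_t(x_t)+\frac{\sqrt{V_{t-1}}}{4M}\|y-x_t\|_1^2+\langle g_t-h_t,y\rangle\\&\ge U_{t-1}(x_t)+\langle g_t,x_t\rangle+r_t(x_t)-\delta_t,\end{aligned}$$
where $\delta_t=\max_{0\le s\le\Delta}\big(\gamma_ts-\sqrt{V_{t-1}}\,s^2/(4M)\big)$.

We have $\delta_t\sqrt{V_{t-1}}\le M\gamma_t^2$ and $\delta_t\le\Delta\gamma_t$. Admissibility gives $\Delta^2\le32M^2$. Hence $\delta_t^2V_t\le33M^2\gamma_t^4$, which implies
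$$\delta_t\le2\sqrt{33}\,M\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).$$
Take $y=x_{t+1}$ for $t<T$ and $y=u$ for $t=T$. Summing gives the bound $(2+2\sqrt{33})M\sqrt{V_T}\le14M\sqrt{V_T}$. ∎

### A.3 Proof of Lemma 2

Let $\mathbb B$ be the unit ball of $\|\cdot\|_1$. Choose a polytope $\mathcal K'$ with $\mathcal K\subseteq\mathcal K'\subseteq\mathcal K+\varepsilon\mathbb B$, and let $\mu$ range over the distributions on its vertices. This is a compact convex set, and $\mathbb E_\mu\Phi_\theta$ is continuous, linear in $\mu$ and convex in $\theta$. The minimax theorem (Sion, 1958) therefore gives
$$\inf_\theta\max_{\mathcal K'}\Phi_\theta=\max_\mu\inf_\theta\mathbb E_\mu\Phi_\theta\le A\big(w(\mathcal K)+\varepsilon w(\mathbb B)\big).$$
Since $w(\mathcal K)>0$, a small enough $\varepsilon$ proves the claim. ∎

### A.4 Proof of Lemma 3

For $z\ne0$ and $y=|z|+e$,
$$\phi''(z)=\frac1y\Big(\frac1{2\sqrt{\ln y}}-\frac1{4(\ln y)^{3/2}}\Big)\ge\frac1{4\phi(z)}.$$
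The derivative of $\phi$ jumps upwards at $0$. Thus $\phi$ is convex, and (5) is jointly convex as a sum of perspectives of $\phi$.

Consider a segment in $\mathcal K$ with direction $v$, and write $z_i=(x_i-x_{0,i})/\beta_i$. Except at finitely many points, where its derivative jumps upwards, $\Phi$ has second derivative at least
$$\sum_i\frac{v_i^2}{4\beta_i\phi(z_i)}\ge\frac{\|v\|_1^2}{4\Phi(x)}$$
along the segment, by the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Lemma 4

Take $x_0=\mathbb EX$. Both sides are sums over coordinates, so it suffices to treat a centred real variable $Y$. If $Y=0$, let $\beta\to0$. Otherwise, (F1) gives
$$\mathbb E\max_{j\le N}|Y_j|\le\mathbb E\Big|\sum_{j\le N}\epsilon_jY_j\Big|\le2N\kappa_N.$$
For $a\ge4N\kappa_N$, Markov's inequality shows that the maximum is at most $a$ with probability at least $1/2$. Considering the disjoint events on which exactly one $|Y_j|$ exceeds $a$, we obtain
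$$\frac N2\,\mathbb E\big[|Y|\mathbf 1_{|Y|>a}\big]\le2N\kappa_N.$$

Set $\beta=4\kappa_2$. Then $\mathbb E[|Y|\mathbf 1_{|Y|>N_k\beta}]\le4\kappa_{N_k}$ for all $k$. For $|z|\le2$ we have $\phi(z)\le6$. For $N_k<|z|\le N_k^2$ we have $|z|+e\le\min\{2.4|z|,N_k^3\}$, so $\phi(z)\le3.5\cdot2^{k/2}|z|$. Therefore
$$\mathbb E\,\beta\phi(Y/\beta)\le24\kappa_2+14\sum_k2^{k/2}\kappa_{N_k}\le38\sum_k2^{k/2}\kappa_{N_k}.\qquad∎$$

## Appendix B: Missing Proofs of Section 4.2

### B.1 Proof of Lemma 5

The conjugate of an infimal convolution is the sum of the conjugates. Schatten duality thus gives
$$\Phi(x)=2\operatorname{Tr}P+2\operatorname{Tr}Q+\max_G\Big\{\langle G,x-x_0\rangle-\sum_{k<L}\alpha_k\big(\|P^{1/q_k}G\|_{q_k}^{q_k}+\|GQ^{1/q_k}\|_{q_k}^{q_k}\big)\Big\},\tag{8}$$
where
$$\alpha_k=\frac{(p_k\sqrt{q_k})^{1-q_k}}{q_k}\ge\frac{q_k^{-q_k/2}}{e\sqrt{q_k}}.$$
Joint convexity now follows from (F3).

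Next, consider a single term $\psi(Y)=\|P^{-1/q}Y\|_p^p$. For matrices $Y^\pm$, let $\bar\psi$ be the average of $\psi(Y^+)$ and $\psi(Y^-)$, and let $\psi_0$ be the value at their midpoint. Put $W=(Y^+-Y^-)/2$. By (F2) and the concavity of $s\mapsto s^{p/2}$,
$$\|P^{-1/q}W\|_p^2\le\frac2{p(p-1)}(\bar\psi-\psi_0)\,\bar\psi^{1-2/q}.$$
Hölder's inequality gives $\|W\|_1\le(\operatorname{Tr}P)^{1/q}\|P^{-1/q}W\|_p$. Using $p(p-1)\ge1/q$ and the weighted arithmetic–geometric mean inequality, we get
$$\|W\|_1^2\le2\Big[\sqrt q\,(\bar\psi-\psi_0)\Big]\Big[\sqrt q\,\bar\psi+\frac{2\operatorname{Tr}P}{\sqrt q}\Big].$$
The same holds for the column terms, with $Q$ in place of $P$.

Apply this to optimal decompositions of $x^\pm\in\mathcal K$, and let $M=\max_{\mathcal K}\Phi$. The average of the two decompositions is feasible for the midpoint. Hence the first brackets sum to at most
$$\delta=\tfrac12\big(\Phi(x^+)+\Phi(x^-)\big)-\Phi\big(\tfrac{x^++x^-}2\big).$$
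Since $\sum_k2/\sqrt{q_k}<5$, the second brackets sum to at most $5M/2$. The triangle and Cauchy–Schwarz inequalities give $\|x^+-x^-\|_1^2\le20M\delta$, which implies admissibility. ∎

### B.2 Proof of Lemma 6

On the finite-dimensional space of matrix-valued functions of $Y$, consider the norm
$$\mathcal N(G)=\max\Big\{|G|_\infty,\ \|N\,\mathbb EGG^\top\|_\infty^{1/2},\ \|N\,\mathbb EG^\top G\|_\infty^{1/2}\Big\}.$$
Let $s=\max_{\mathcal N(G)\le1}\mathbb E\langle G,Y\rangle$. We first show that $s\le8\kappa_N$.

*A fourth moment.* Let $A_j$ be independent random symmetric matrices with $\|A_j\|_\infty\le1$ and $\sum_j\mathbb EA_j^2\preceq vI$. Then
$$\mathbb E\Big(\sum_j\epsilon_jA_j\Big)^4=\sum_j\mathbb EA_j^4+\sum_{i\ne j}\mathbb E\big(A_i^2A_j^2+A_iA_j^2A_i+A_iA_jA_iA_j\big)\preceq(v+3v^2)I.\tag{9}$$
Indeed, the first sum is at most $vI$. By independence, the first two kinds of mixed terms each sum to at most $v^2I$. The third kind is dominated by the second, because $B^2+(B^\top)^2\preceq BB^\top+B^\top B$ for $B=A_iA_j$.

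*Clipping.* Write $\widetilde G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. Let $G$ attain $s$, take independent copies $Y_1,\dots,Y_N$ of $Y$, and put $\Gamma=\sum_j\epsilon_jG(Y_j)$. Split $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ is obtained by clipping the singular values at $2$. Since $(\sigma-2)_+\le\sigma^2/8$, we have $(\widetilde{\Gamma''})^2\preceq\widetilde\Gamma^4/64$. Conditionally on $Y_1$, (9) applies with $v=2$. Therefore
$$\mathbb E\big[(\widetilde{\Gamma''})^2\mid Y_1\big]\preceq\tfrac{14}{64}I\preceq\tfrac14I.$$

Define $G''(y)=\mathbb E[\epsilon_j\Gamma''\mid Y_j=y]$, which does not depend on $j$. Jensen's inequality gives $|G''|_\infty\le\frac12$.

For a fixed vector $z$, the random vector $\epsilon_j\widetilde{G''}(Y_j)z$ is the orthogonal projection of $\widetilde{\Gamma''}z$ onto the space of vectors of the form $\epsilon_jF(Y_j)$. These $N$ spaces are mutually orthogonal. Bessel's inequality gives $N\,\mathbb E(\widetilde{G''})^2\preceq\frac14I$, so $\mathcal N(G'')\le\frac12$.

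With $\Sigma=\sum_j\epsilon_jY_j$, (F1) now yields
$$Ns=\mathbb E\langle\Gamma,\Sigma\rangle=\mathbb E\langle\Gamma',\Sigma\rangle+N\,\mathbb E\langle G'',Y\rangle\le4N\kappa_N+\frac{Ns}2.$$
This proves $s\le8\kappa_N$.

*The weights.* The dual of a maximum of norms is the infimal convolution of the dual norms. Hence $Y=Y^{(0)}+Y^{(1)}+Y^{(2)}$, where the three corresponding dual norms sum to $s$. The first of them is $\mathbb E\|Y^{(0)}\|_1$.

Let $R=(\mathbb EY^{(1)}Y^{(1)\top})^{1/2}$, with pseudo-inverse $R^+$. Testing against $R^+Y^{(1)}/\sqrt N$ shows that the second dual norm is at least $\operatorname{Tr}R/\sqrt N$. Put $P_N=R/\operatorname{Tr}R$, or $P_N=I/m$ if $R=0$. The columns of $Y^{(1)}$ lie in the range of $R$. Thus, for any $G$,
$$\mathbb E\langle G,Y^{(1)}\rangle=\mathbb E\big\langle R^{1/2}G,(R^+)^{1/2}Y^{(1)}\big\rangle\le\operatorname{Tr}R\cdot\big(\mathbb E\|P_N^{1/2}G\|_2^2\big)^{1/2}.$$
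Define $Q_N$ from $Y^{(2)\top}$ in the same way. Adding the three contributions proves the lemma. ∎

### B.3 Proof of Lemma 7

For each outcome, let $P^{1/q}G=U\Sigma V^\top$ be a thin singular value decomposition with positive singular values. Consider
$$G(z)=2^{2-qz}\,P^{-z/2}U\Sigma^{qz/2}V^\top.$$
This function is entire and bounded on the strip $0\le\Re z\le1$, and $G(2/q)=G$. On the two boundary lines,
$$\|G(z)\|_\infty\le4\quad(\Re z=0),\qquad\|P^{1/2}G(z)\|_2=2^{2-q}\|P^{1/q}G\|_q^{q/2}\quad(\Re z=1).$$

Integrate the boundary values against the harmonic measure at $2/q$, which is a point mass when $q=2$. Taking real parts gives $G=A_1+E_1$ with
$$|A_1|_\infty\le4,\qquad\big(\mathbb E\|P^{1/2}E_1\|_2^2\big)^{1/2}\le2^{2-q}.$$
In the same way, $G=A_2+E_2$ with $|A_2|_\infty\le4$ and $(\mathbb E\|E_2Q^{1/2}\|_2^2)^{1/2}\le2^{2-q}$.

Let $\Pi_1$ project onto the left singular vectors of $E_1$ with singular value above $4$. Let $\Pi_2$ project onto the right singular vectors of $E_2$ with singular value above $4$. Set
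$$E=\Pi_1G\Pi_2,\qquad A=(I-\Pi_1)G+\Pi_1G(I-\Pi_2).$$
Both summands of $A$ have spectral norm at most $8$. Moreover, $16\Pi_1\preceq E_1E_1^\top$ and $\Pi_1E_1E_1^\top\Pi_1\preceq E_1E_1^\top$. It follows that
$$\|P^{1/2}E\|_2\le4\|P^{1/2}\Pi_1\|_2+\|P^{1/2}\Pi_1E_1\|_2\le2\|P^{1/2}E_1\|_2.$$
The bound on $\|EQ^{1/2}\|_2$ is symmetric. ∎

### B.4 Proof of Theorem 2

By Lemmas 2 and 5 and Proposition 1, it suffices to find, for each finitely supported $\mu$ on $\mathcal K$, parameters with $\mathbb E_\mu\Phi\le Cw(\mathcal K)$.

Take $x_0=\mathbb EX$ and $Y=X-x_0$, so that $\|Y\|_1\le\Delta$. Mix the matrices from Lemma 6 with multiples of the identity to obtain $\hat P,\hat Q$ of unit trace such that, for all $k<L$,
$$\hat P\succeq2^{-k-2}P_{N_k},\qquad\hat Q\succeq2^{-k-2}Q_{N_k},\qquad\hat P\succeq\frac I{2m},\qquad\hat Q\succeq\frac I{2n}.$$
Let $G=G(Y)$ be arbitrary, and define
$$a=\max_{k<L}\frac1{\sqrt{q_k}}\max\Big\{\mathbb E\|\hat P^{1/q_k}G\|_{q_k}^{q_k},\ \mathbb E\|G\hat Q^{1/q_k}\|_{q_k}^{q_k}\Big\}^{1/q_k}.$$
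We claim that
$$\mathbb E\langle G,Y\rangle\le\tau a,\qquad\tau=558\,w(\mathcal K).\tag{10}$$

By homogeneity, assume $a=1$. Since $2^{-q_k}=N_k^{-2}$, Lemma 7 gives decompositions $G=A_k+E_k$ with
$$|A_k|_\infty\le16\sqrt{q_k},\qquad|E_k|_{\hat P,\hat Q}\le8\sqrt{q_k}\,N_k^{-2}.$$
Put $B_k=A_{k+1}-A_k=E_k-E_{k+1}$. Then $G=A_0+\sum_{k<L-1}B_k+E_{L-1}$, and we bound the three kinds of terms.

- The first term satisfies $\mathbb E\langle A_0,Y\rangle\le23\Delta$.
- We have $|B_k|_\infty\le39\sqrt{q_k}$ and $|B_k|_{\hat P,\hat Q}\le11\sqrt{q_k}N_k^{-2}$. As $2^{k+2}\le N_k^3$, this implies $\sqrt{N_k}\,|B_k|_{P_{N_k},Q_{N_k}}\le11\sqrt{q_k}$. Lemma 6 gives $\mathbb E\langle B_k,Y\rangle\le442\cdot2^{k/2}\kappa_{N_k}$.
- We have $\|Y\|_2\le\Delta$ and $d,q_{L-1}\le N_{L-1}$. Hence $\mathbb E\langle E_{L-1},Y\rangle\le\Delta\sqrt{2d}\,|E_{L-1}|_{\hat P,\hat Q}\le6\Delta$.

Since $29\Delta\le116\,w(\mathcal K)$, the claim (10) follows.

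Now set $P=\tau\hat P$ and $Q=\tau\hat Q$, and let $G(Y)$ be a maximiser in (8) at $x=X$. If the exponent $q$ attains the maximum defining $a$, then
$$\mathbb E\Phi(X)\le4\tau+\tau\Big(a-\frac{a^q}{e\sqrt q}\Big)\le8\tau.$$
The last step holds because $4^{q-1}\ge e\sqrt q$, so the bracket is nonpositive for $a\ge4$. ∎

## Appendix C: Missing Proofs of Section 4.3

### C.1 Proof of Theorem 3

Fix $\mu$, put $J=2^{L-1}$, and draw a list of $2^{J+1}$ independent samples from $\mu$. The adversary runs phases $j=J,J-1,\dots,1$. With $k(j)=\lceil\log_2j\rceil$, phase $j$ has length
$$T_j=\Big\lfloor\frac T{L2^{k(j)}}\Big\rfloor\ge\frac T{2L2^{k(j)}}.$$
Each $k<L$ is the value of $k(j)$ for between $2^{k-1}$ and $2^k$ phases. The lengths therefore sum to at most $T$. Any remaining gradients are zero.

At the start of phase $j$, the list has $2^{j+1}$ entries. Let $m^+$ and $m^-$ be the means of its two halves. Choose $G_j$ with $\|G_j\|_\infty\le1$ and $\langle G_j,m^+-m^-\rangle=\|m^+-m^-\|_1$.

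During the phase, play $g_t=-\epsilon_tG_j$ with fresh signs $\epsilon_t$, and let $Z_j$ be the sum of these signs. Then keep the half indicated by the sign of $Z_j$, breaking ties with a fair coin. Let $u\in\mathcal K$ be the mean of the final list.

The choices of halves are uniform and independent of the samples. Given the samples and everything up to the end of phase $j$, the expectation of $u$ is thus the mean of the half that was kept. Moreover, $m^+$ and $m^-$ are independent means of $2^j$ samples. By (F1) and Jensen's inequality, the phase contributes
$$\mathbb E\,Z_j\langle G_j,u\rangle=\frac12\,\mathbb E|Z_j|\ \mathbb E\|m^+-m^-\|_1\ge\frac14\sqrt{\frac T{L2^{k(j)}}}\ \kappa_{N_{k(j)}}(\mu).$$
Summing over the phases gives
$$-\mathbb E\langle g_{1:T},u\rangle\ge\frac18\sqrt{\frac TL}\sum_{k<L}2^{k/2}\kappa_{N_k}(\mu).$$

Choose $\mu$ to nearly attain $w_0(\mathcal K)$ and apply Lemma 1. Every player has expected linear loss zero on this sequence, and $V_T\le T$. This proves the lower bound on $c^*(\mathcal K)$. The upper bound is Theorem 1 or 2. ∎

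### C.2 Proof of Theorem 4

(1) By Theorem 3 and Lemma 1, only a lower bound on $c^*(\mathcal K)$ is needed. Let the entries of $g_t$ be independent signs, placed on the diagonal in the matrix case. Fix $x\in\mathcal K$. By symmetry, the expected regret is at least $\sum_i\sigma_i(x)\,\mathbb E\sigma_i(g_{1:T})$. The central limit theorem and Fatou's lemma give
$$c^*(\mathcal K)\ge\sum_i\sigma_i(x)\,\mathbb E\sigma_i(\xi),$$
where $\xi$ is a standard Gaussian vector in $\mathbb R^d$.

For $i\le\lceil d/2\rceil$, define $s_i$ by $\Pr(|\xi_1|\ge s_i)=i/d$. Since $i/d\le2/3$, we have $s_i\ge c\sqrt{\ln(ed/i)}$. A binomial variable with integer mean $i$ has median $i$, so $\mathbb E\sigma_i(\xi)\ge s_i/2$. These indices carry at least half of the sum $\sum_i\sigma_i(x)\sqrt{\ln(ed/i)}$.

(2) *The polytope.* Fix an integer $h\ge1$. Put $J=2^h$ and $\delta_k=2^{(k-h)/2}$ for $0\le k\le h$. Identify the field $\mathbb F$ of size $2^J$ with $\{\pm1\}^J$ through any bijection, and let
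$$\Omega=\{(a,b_1,\dots,b_J)\in\mathbb F^{J+1}:a\ne0\}.$$
The coordinates are the pairs $(k,\omega)$ with $0\le k\le h$ and $\omega\in\Omega$. Then $d\le2^{4J^2}$, so $L\le2h+3$. For $j\in\mathbb F$ and $1\le t\le J$, define
$$v_{j,t}^\pm(k,\omega)=\frac{2^{-k/2}}{|\Omega|}\Big[(1\pm\delta_k\epsilon_t)\prod_{s<t}(1+\delta_k\epsilon_s)-1\Big],\qquad(\epsilon_1,\dots,\epsilon_J)=aj+b_t.$$
Let $\mathcal K$ be the convex hull of these $I=2J2^J$ points.

*Separable regularisers.* For uniform $\omega$, the vector $\epsilon$ is uniform, and the products above are nonnegative with mean one. Hence
$$\|v_{j,t}^+-v_{j,t}^-\|_1=\frac{2(h+1)}{\sqrt J}.$$
Let $m_{j,t}$ be the midpoint of $v_{j,t}^+$ and $v_{j,t}^-$. For fixed $\omega$ and uniform $j$, the vector $\epsilon$ is again uniform. So in each coordinate, $v_{j,t}^+$, $v_{j,t}^-$ and $m_{j,t+1}$ have the same distribution.

A separable $\Phi$ therefore has the same expectation at these three points. Its expected midpoint gaps telescope over $t$. Admissibility gives
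$$M\ge J\cdot\frac1{32M}\cdot\frac{4(h+1)^2}J,\qquad\text{so}\qquad M\ge\frac{h+1}{\sqrt8}.\tag{11}$$

*A better regulariser.* If $a=0$ is allowed, the variables $aj+b_t$ are uniform and pairwise independent. The brackets in the definition of $v^\pm_{j,t}$ then have mean zero, first absolute moment at most $2$, and second moment at most $(1+\delta_k^2)^J\le N_k^2$. Excluding $a=0$ at most doubles the expectation of a nonnegative variable.

Consequently, a signed sum of $s$ points with distinct indices and the same superscript has $\ell_1$ norm at most
$$2\sum_k2^{-k/2}\min\{2s,\sqrt s\,N_k\}\le\frac{Cs}{\sqrt{\ln(es)}}.$$
For the last inequality, split the sum according to whether $N_k\le s^{1/4}$. Allowing both superscripts costs another factor $2$.

Enumerate the points as $v_1,\dots,v_I$. Decomposing $\zeta\in\mathbb R^I$ along the level sets of $|\zeta|$ gives
$$\Big\|\sum_i\zeta_iv_i\Big\|_1\le C\sum_i\frac{\sigma_i(\zeta)}{\sqrt{\ln(ei)}}.\tag{12}$$

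Define $\psi$ on $[0,1]$ by $\psi(0)=\psi'(0)=0$ and $1/\psi''(z)=y\ln(2e/y)$, where $y=z+1/I$. On the probability simplex,
$$0\le\sum_i\psi(z_i)\le\ln\ln(2eI)\le C(h+1).$$
We have $y\ln(2e/y)\le2y\ln(ei)+1/(ei^2)$ and $\sum_i(z_i+1/I)=2$. Hence, for every ordering of the coordinates,
$$\sum_i\frac1{\psi''(z_i)\ln(ei)}\le5.$$
By (12) and the Cauchy–Schwarz inequality, $\|\sum_i\zeta_iv_i\|_1^2\le C\sum_i\psi''(z_i)\zeta_i^2$. Thus
$$\Psi(x)=\min\Big\{\sum_i\psi(z_i):z\text{ in the simplex},\ \sum_iz_iv_i=x\Big\}$$
is $c$-strongly convex on $\mathcal K$, with oscillation at most $C(h+1)$.

Proposition 1 gives $c^*(\mathcal K)\le C\sqrt{h+1}$. Together with (11) and $L\le2h+3$, this proves the claim about $M$. The claim about $w(\mathcal K)$ then follows from Theorem 1. ∎

## Appendix D: Missing Proofs of Section 5

### D.1 Proof of Theorem 5

We need two properties of the critical level.

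First, the inequality in its definition holds for every $\theta\ge\rho(F,a)$. Indeed, if $x^*$ minimises a convex function $F$ and $\theta'\ge\theta>0$, then
$$\mathcal S(F,\theta')\subseteq x^*+\frac{\theta'}\theta\big(\mathcal S(F,\theta)-x^*\big).$$
So the inequality passes from $\theta$ to $\theta'$. It holds at the infimum by monotonicity of $w$.

Second, $\rho(F+F',a)\le\rho(F,a)$ for closed convex $F'$. By (F4), each set $\mathcal S(F+F'+\langle g,\cdot\rangle,\theta)$ lies in $\mathcal S(F+\langle g',\cdot\rangle,\theta)$ for some $g'$.

*One round.* Put $\varepsilon_t=F_t(y_t)-\min F_t$. We claim that
$$a\ge16\gamma_t\ \text{ and }\ \rho\ge\rho(r_{1:t},a)\quad\Longrightarrow\quad\varepsilon_t\le\rho/4.\tag{13}$$
Let $\widehat F_t=F_t-\langle g_t-h_t,\cdot\rangle$, which is minimised by $y_t$. Let $u$ minimise $F_t$, and put $\theta=\widehat F_t(u)-\widehat F_t(y_t)\ge0$. Both $u$ and $y_t$ lie in $\mathcal S(\widehat F_t,\max\{\theta,\rho\})$. By Lemma 1, the diameter of this set is at most four times its width. Hence
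$$\varepsilon_t\le\gamma_t\|y_t-u\|_1-\theta\le\tfrac14\max\{\theta,\rho\}-\theta\le\rho/4.$$

*One epoch.* Let the epoch consist of the rounds $b,\dots,\bar b$. Put
$$a=C_1\sqrt{2V_{b-1}},\qquad a'=C_1\sqrt{2V_{\bar b}},\qquad\rho=\rho(r_{1:b},a),\qquad\rho'=\rho(r_{1:b},a').$$
For $t<\bar b$ we have $V_t\le2V_{b-1}$. By (13) and the two properties above, such rounds satisfy
$$\varepsilon_t\le\rho/4,\qquad C_0w(\mathcal S)\sqrt{V_t}\le\rho/2$$
for every stage set $\mathcal S$ of the epoch. The same bounds with $\rho'$ in place of $\rho$ hold for all rounds of the epoch.

Define the *cost* of the rounds $s+1,\dots,t$ as their total linearised loss $\sum_i(F_i-F_{i-1})(x_i)$ minus $\min F_t-\min F_s$. Round $b$ costs at most $\varepsilon_b\le\rho'/4$.

Suppose that consecutive stages of the epoch start in rounds $s$ and $t$, and let $\mathcal S=\mathcal S(F_s,\rho)$. This set contains a point $y'$ with $F_{t-1}(y')\le\min F_{t-1}+\rho/4$. We may take $y'=y_{t-1}$ if $t-1>s$, and a minimiser of $F_s$ otherwise.

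Since $y_t\notin\mathcal S$ and $F_s$ is continuous on segments, some $v$ between $y'$ and $y_t$ has $F_s(v)=\min F_s+\rho$. By convexity, $F_{t-1}(v)\le F_{t-1}(y_t)+\rho/4$. Comparing the inner algorithm with $v\in\mathcal S$, the linearised loss of the rounds $s+1,\dots,t$ is at most
$$F_{t-1}(v)-F_s(v)+\frac\rho2+F_t(y_t)-F_{t-1}(y_t)\le\min F_t-\min F_s+\varepsilon_t-\frac\rho4.$$
These rounds therefore cost at most $0$ if $t<\bar b$, and at most $\rho'/4$ if $t=\bar b$.

If the last stage starts in a round $s<\bar b$, compare the inner algorithm with $y_{\bar b}\in\mathcal S$. The rounds $s+1,\dots,\bar b$ then cost at most $\varepsilon_{\bar b}+\rho'/2\le3\rho'/4$.

In either case, the epoch costs at most $\rho'$. The costs of all epochs sum to the linearised regret, which proves the first inequality of the theorem. The second follows from $\rho(F,a)\le a\,w(\mathcal K)$, because $V$ more than doubles in each completed epoch.

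*The lower bound.* Put $a=\frac G{315}\sqrt{T/L}$ and $\theta=\frac12\rho(r_{1:T},a)$. There is a $g$ for which $\mathcal S=\mathcal S(r_{1:T}+\langle g,\cdot\rangle,\theta)$ satisfies $a\,w(\mathcal S)\ge\theta$. By (F4), there are hints with $h_{1:T}=g$ such that all the functions $r_t+\langle h_t,\cdot\rangle$ have a common minimiser.

Add to these hints $G$ times the sequence that Theorem 3 provides for $\mathcal S$. Every player then has expected loss at least $\min_{\mathcal K}(r_{1:T}+\langle g,\cdot\rangle)$. The comparator $u\in\mathcal S$ has expected loss at most this minimum plus $\theta-3a\,w(\mathcal S)$. The expected regret is thus at least $2\theta$. ∎

### D.2 Proof of Corollary 1

Consider an epoch with first round $b$, and let $v$ be the value of $V$ at its end. Then $v\le2V_{b-1}+G^2\le2G^2b$. Put $a=C_1\sqrt{2v}$.

(1) The set $\mathcal S(br+\langle g,\cdot\rangle,\theta)$ lies in a Euclidean ball of radius $\sqrt{2\theta/(\lambda_2b)}$. By Lemma 1, its width is at most $CD\sqrt{\ln(e+B/D)}$ with $B^2=2d\theta/(\lambda_2b)$.

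Put $z=da/(\lambda_2bD)$ and $\theta=C'aD\sqrt{\ln(e+z)}$. Then $B/D\le\sqrt{2C'}(e+z)$. For a large enough absolute constant $C'$, it follows that
$$\rho(br,a)\le\theta\le CD\sqrt{v\ln\Big(e+\frac{dG^2}{\lambda_2D\sqrt v}\Big)}.$$
The right-hand side divided by $v^{1/4}$ is nondecreasing in $v$. The sum over epochs is therefore dominated by a geometric series.

(2) Since $\mathcal S(br+\langle g,\cdot\rangle,\theta)=\mathcal S(r+\langle g/b,\cdot\rangle,\theta/b)$, we have $\rho(br,a)\le\big((Aa)^q/b\big)^{1/(q-1)}$. Insert $b\ge v/(2G^2)$ and sum the geometric series. ∎

### D.3 Proof of Corollary 2

Let $u$ minimise $f$, and put $B_t=l(z_{t-1})-l(z_t)-\langle\nabla l(z_t),z_{t-1}-z_t\rangle$. Since $A_{t-1}(z_t-z_{t-1})=t(x_t-z_t)$, convexity gives
$$A_tl(z_t)-A_{t-1}l(z_{t-1})-t\,l(u)\le t\langle\nabla l(z_t),x_t-u\rangle-A_{t-1}B_t.$$
Sum over $t$, apply Jensen's inequality to $r$, and use unbiasedness and Proposition 1. With $\mathcal B=\mathbb E\sum_tA_{t-1}B_t$, this yields
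$$A_T\,\mathbb E[f(z_T)-f(u)]\le C_0w(\mathcal K)\sqrt{\mathbb EV_T}-\mathcal B.$$

Smoothness gives $\|\nabla l(z_t)-\nabla l(z_{t-1})\|_\infty^2\le2HB_t$ and $B_1\le H\Delta^2/2$. Since $t^2\le4A_{t-1}$ for $t\ge2$,
$$\mathbb EV_T\le6\nu^2T^3+3H^2\Delta^2+24H\mathcal B.$$
The claim follows from $\Delta\le4w(\mathcal K)$ and $C_0w(\mathcal K)\sqrt{24H\mathcal B}-\mathcal B\le6HC_0^2w(\mathcal K)^2$. ∎

### D.4 Proof of Theorem 6

By scaling, it suffices to consider independent, identically distributed gradients of norm at most $1$, with $l$ the linear function given by their mean. Let $\hat x\in\mathcal K$ be the output of the algorithm, and let $\varepsilon$ be its worst-case expected error.

*Two hypotheses.* Choose $G$ with $\|G\|_\infty=1$ such that $\langle G,\cdot\rangle$ has oscillation $\Delta$ on $\mathcal K$. Let the gradients take the values $\pm G$, with mean $\delta G$ or $-\delta G$, where $\delta=1/(3\sqrt T)$.

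At every point of $\mathcal K$, the errors under the two hypotheses are nonnegative and sum to $\delta\Delta$. The two laws of the sample have total variation distance at most $\sqrt{(1+\delta^2)^T-1}\le1/2$. Hence
$$\varepsilon\ge\frac\Delta{12\sqrt T}.\tag{14}$$

*Many hypotheses.* Fix $\mu$ with mean $\bar x$, fix $k<L$, and put $N=N_k$. By (F1), there are $y_1,\dots,y_N\in\mathcal K-\bar x$ with $\mathbb E\|\sum_j\epsilon_jy_j\|_1\ge N\kappa_N/2$.

Choose an odd function $G(\epsilon)$ with $\|G(\epsilon)\|_\infty\le1$ and $\langle G(\epsilon),\sum_j\epsilon_jy_j\rangle=\|\sum_j\epsilon_jy_j\|_1$. Put $G_j=\mathbb E\,\epsilon_jG(\epsilon)$. Then
$$\sum_j\langle G_j,y_j\rangle\ge\frac{N\kappa_N}2,\qquad\sum_j\langle G_j,x-\bar x\rangle^2\le\Delta^2\quad\text{for all }x\in\mathcal K,$$
where the second bound is Bessel's inequality.

Under hypothesis $j$, the oracle returns $-G(\epsilon)$, where $\epsilon$ has density $1+\delta\epsilon_j$ with respect to the uniform law and $\delta^2=\ln N/(2T)\le1$. The mean gradient is $-\delta G_j$. Relative to uniform signs, the likelihood ratio of the $T$ samples has second moment $(1+\delta^2)^T\le\sqrt N$. By the Cauchy–Schwarz inequality,
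$$\frac1N\sum_j\mathbb E_j\langle G_j,\hat x-\bar x\rangle\le\Delta N^{-1/4}.$$

Comparing with the points $\bar x+y_j$ gives $\varepsilon\ge\delta(\kappa_N/2-\Delta N^{-1/4})$. By (3) and (14),
$$2^{k/2}\kappa_{N_k}(\mu)\le2\Delta+4\sqrt T\,\varepsilon\le28\sqrt T\,\varepsilon.$$
Summing over $k<L$ and applying Lemma 1 gives $w(\mathcal K)\le364\,L\sqrt T\,\varepsilon$. ∎
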